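Claude

*Autonomous unpublished manuscript*

*Article*

# Spare Slots and Rounding Lag in Cluster-Tree WSNs

**Abstract:** The fair rates of a cluster-tree sensor network are real numbers, whereas each beacon interval offers whole time slots. We ask how closely the granted slots can follow time-varying rates when every cluster has $s$ spare slots. We consider deterministic online rules that reserve equal-sized slots end to end, and we measure their lag, that is, the largest accumulated rounding error of a sensor, link or cluster. Over an unlimited horizon, the optimal worst-case lag on a line of $N$ sensors is $\Theta(N^{1/(s+1)})$ for every fixed $s$. On arbitrary trees we attain $N^{1/(s-2)+o(1)}$ for $s\ge3$, which determines the exponent up to three spare slots. To keep the lag polylogarithmic forever on every tree, $\Theta(\log N/\log\log N)$ spare slots are necessary and sufficient. Finite horizons behave differently. One spare slot gives lag $O(\log^2N\,\log(NT))$ during the first $T$ intervals, whereas without spare slots some trees force lag $\Omega(N^{1/3})$ within $N$ intervals.

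**Keywords:** wireless sensor networks; fair time slot allocation; online rounding; resource augmentation; cup games

## 1. Introduction

In a beacon-enabled Wireless Sensor Network (WSN) with a cluster-tree topology, each parent shares a limited number of time slots among its children in every Beacon Interval (BI). A packet consumes one slot in each cluster between its source and the sink, so the capacity constraints are nested.

Morell *et al.* [1] compute fair rates under these constraints by solving a Network Utility Maximization (NUM) problem. They then convert the aggregated rate of each link into slots by largest remainders, over a window of several BIs [1] (Section 3). The conversion is accurate when the rates stay fixed for long. For dynamic networks they suggest a window of one BI and leave the rounding strategy open. Some memory is then indispensable: if two sensors with rates $0.6$ and $0.4$ share one slot, largest remainders never serves the second.

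A rule with memory can repay past errors, but a cluster that runs at full capacity leaves little room for repayment. The natural remedy is to reserve a few slots per cluster beyond the capacity announced to the NUM problem. How many are needed? In a single cluster, the optimal online error is logarithmic without any reserve [2]. In the harder variable-processor cup game, any constant relative reserve restores a logarithmic bound [3]. One may therefore expect one or two spare slots to suffice in a tree.

In this paper we show that, for deterministic online rules with equal-sized slots reserved end to end, this expectation fails over an unlimited horizon. Our results are the following:

(i) On lines, the optimal worst-case lag with a fixed number $s$ of spare slots is $\Theta(N^{1/(s+1)})$.

(ii) On general trees, three additional spare slots give the same bound up to a factor $N^{o(1)}$, and the reserve needed for polylogarithmic lag is $\Theta(\log N/\log\log N)$.

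(iii) Over polynomially many BIs, a single spare slot reduces the worst-case lag from polynomial to polylogarithmic. In particular, for $s\ge1$ the lower bound in (i) concerns very long horizons.

Section 2 formulates the problem and solves it on lines. Section 3 treats general cluster trees and Section 4 treats finite horizons. Section 5 concludes.

## 2. Online Slot Allocation with Spare Slots

### 2.1. Problem Formulation

Let us consider a tree with a sink and $N\ge4$ sensors. Let $T_j$ consist of sensor $j$ and its descendants. The $k$-th cluster is formed by a parent and its children. It carries the traffic of the set $C_k$ of proper descendants of that parent, and it has an integer capacity of $c_k$ slots per BI. All slots have the same size. For a vector $v$ we write $v(S)=\sum_{j\in S}v_j$. Intervals of indices are sets of integers, and $\log$ is to base 2.

At the start of BI $t$, a rate vector is revealed that satisfies

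$$r^t\in\mathbb R_{\ge0}^N,\qquad r^t(C_k)\le c_k\quad\text{for all }k.$$

These are the capacity constraints of [1]. A *rule with $s$ spare slots* answers with a vector of grants

$$x^t\in\mathbb Z_{\ge0}^N,\qquad x^t(C_k)\le c_k+s\quad\text{for all }k. \tag{1}$$

A grant to a sensor reserves one slot on every link from that sensor to the sink, so the link above $j$ receives $x^t(T_j)$ slots. The rule is deterministic and may depend in any way on $r^1,\dots,r^t$.

The accumulated error is $e^t=\sum_{i\le t}(r^i-x^i)$. Let $\mathcal L$ be the family of all sets $\{j\}$, $T_j$ and $C_k$. It is laminar, that is, any two members are nested or disjoint. The *lag at time $t$* is

$$\max_{S\in\mathcal L}|e^t(S)|,$$

and the *lag of a rule* is the supremum over all times and rate sequences. We denote by $D_s(N)$ the optimal lag on the worst network with $N$ sensors, and by $\Lambda_s(N)$ the same quantity for lines. Clearly $\Lambda_s(N)\le D_s(N)$.

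On a line we number the sensors from the far end towards the sink, so that $T_k=C_k=[1,k]$. All the rules proposed below guarantee $x^t(C_k)\le\lceil r^t(C_k)\rceil+s$, which implies (1) without reading the capacities.

### 2.2. Existing Work

One cluster with one slot per BI is the chairman assignment problem. Its error is below 1 when the future is known [4] and of order $\log N$ online [2]. For hierarchies, Schmidt-Kraepelin, Suksompong and Wijaya [5] show that a single apportionment can give every group the floor or the ceiling of its quota. Maga [6] rounds any doubly stochastic $n\times n$ matrix to a permutation matrix with prefix errors at most $\frac12\lceil\log n\rceil$. That setting corresponds to a line with one grant per BI, where positive capacities never bind.

Several grants per round appear in cup games. The backlog of each individual user can be kept logarithmic under a matroid constraint [7]. With a varying number of processors it becomes linear [8], and Kuszmaul and Narayanan [3] reduce it to $O(\varepsilon^{-1}\log N)$ with a speed-up of $1+\varepsilon$. These upper bounds limit how far an individual user falls behind. They do not limit both the excess service of each user and the total deficit of the network, and our lower bound uses exactly this combination.

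A trade-off of similar shape holds between buffer space and a multiplicative bandwidth reserve in packet forwarding [9], where no rounding is involved. We know of no earlier trade-off between lag and an additive reserve under nested capacities.

### 2.3. Review of Two Rounding Tools

We place the sensors at positions $1,\dots,N$. A dummy position $N+1$ receives the rate $\lceil r([1,N])\rceil-r([1,N])$, so that the total rate is an integer. Further positions with rate zero are appended when convenient. Grants to positions beyond $N$ are recorded in $e$ but use no slots.

The first tool cuts a nonnegative vector $r$ with integer total into probability vectors, which we call *units*. Let $G(p)=r([1,p])$. The mass of the $i$-th unit at position $p$ is the length of the real interval $(G(p-1),G(p)]\cap(i-1,i]$. The units add up to $r$. The *span* $[a,b]$ of a unit is the smallest interval that contains its support.

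**Proposition 1** *(i) At most $\lceil r(I)\rceil+1$ spans meet an interval $I$, and at most $\lceil r(I)\rceil$ do so if $I$ starts at position 1. (ii) For each $p$, at most one span contains both $p$ and $p+1$.*

**Proof** The $i$-th span meets $[p,p']$ only if $G(p-1)<i$ and $i-1<G(p')$. There are $\lceil G(p')\rceil-\lfloor G(p-1)\rfloor$ such indices, which gives (i). It contains both $p$ and $p+1$ only if $i-1<G(p)<i$, which gives (ii). ∎

By (ii), for any interval $Z$ at most one unit has $a\in Z$ and $b\notin Z$, and at most one has $b\in Z$ and $a\notin Z$.

The second tool applies the eligibility test of the quota method [10] level by level, in the spirit of [5]. Take an auxiliary binary tree whose leaves are the positions, and identify each node with its set of leaves. Let $J$ be a unit supported in a node $w$. A *descent from $w$* adds $J$ to $e$, walks down from $w$ by always entering the first child $u$ with $e(u)>0$, and grants the leaf reached, subtracting 1 from $e$ there.

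**Proposition 2** *Suppose that $e$ has total zero and that $e(u)>-1$ at every node. Then a descent is well defined and preserves both properties.*

**Proof** Once $J$ is added we have $e(w)>0$, and a node with positive value has a child with positive value. The nodes on the walk therefore stay above $-1$ after the subtraction. The ancestors of $w$ gain 1 and lose 1. No other node decreases. ∎

Let $L=\lceil\log(N+1)\rceil$, so that $2^L\le2N$, and consider the tree of dyadic intervals on $2^L$ positions. Any interval $I$ is a disjoint union of at most $2L$ dyadic intervals, and so is its complement. Hence, if $e$ has total zero,

$$e(u)\ge-H\ \text{ for all dyadic }u\quad\Longrightarrow\quad|e(I)|\le2LH\ \text{ for all intervals }I. \tag{2}$$

A *rounder* keeps a private error vector, initially zero, and answers each unit that it is fed by a descent from the root of the dyadic tree. By (2), its error on any interval never exceeds $2L$. This is the order of magnitude obtained in [6]. Since the granted leaf has positive error, a rounder only outputs positions that have received positive mass.

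### 2.4. Proposed Algorithm for Lines

A rounder may move a grant far from its unit, and many such moves can overload the same cluster. We therefore use an unbalanced auxiliary tree, in which a grant may travel far towards the sink but only a short way in the opposite direction.

Let $\ell=s+1$ and $B=\lceil(N+1)^{1/\ell}\rceil$, and use $B^\ell$ positions. A *cell* is an aligned interval whose length is a power of $B$. For every cell with subcells $Z_1,\dots,Z_B$ and every $i<B$, the auxiliary tree has a node $Z_i\cup\dots\cup Z_B$ with children $Z_i$ and $Z_{i+1}\cup\dots\cup Z_B$. In particular, every cell is a node.

**Algorithm.** Slot allocation on a line.

Start with $e=0$ and repeat in every BI:

1. Add the dummy rate and cut the rate vector into units.
2. For each unit in turn, perform a descent from the smallest node that contains its span.
3. Issue the grants made to positions $1,\dots,N$.

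**Proposition 3** *The algorithm uses at most $s$ spare slots and has lag at most $\ell B$.*

**Proof** Fix a prefix $[1,p]$ with $p\le N$. At most $\lceil r([1,p])\rceil$ units have $a\le p$. Consider a unit with $a>p$ whose grant falls in $[1,p]$. Necessarily $a<b$. Take the smallest cell that contains its span, and let $Z_i$ be the subcell that contains $a$. Then $b\notin Z_i$, and the descent starts from $Z_i\cup\dots\cup Z_B$.

It follows that $Z_i$ contains both $p$ and $a$. It is thus one of the $\ell-1$ cells of lengths $B,\dots,B^{\ell-1}$ that contain $p$. By Proposition 1(ii), each of these cells accounts for at most one unit. Therefore $x([1,p])\le\lceil r([1,p])\rceil+s$.

The prefix is a disjoint union of at most $\ell(B-1)$ cells, and its complement is a disjoint union of at most $\ell$ nodes. Proposition 2 gives

$$-\ell(B-1)\le e([1,p])\le\ell.$$

Subtracting consecutive prefixes gives $|e_j|\le\ell B$. ∎

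### 2.5. Optimality of the Proposed Algorithm

Given any rule, we study the set of all error vectors that it can reach, as Bárány does for balancing games [11]. Maximizing one linear function over this set is not enough here, because a spare slot may let the rule retreat from the maximizer. We need a state in which several coordinates are at their limits simultaneously. The next lemma finds one in any set with few values per coordinate.

**Lemma 1** *Let $K\subset\mathbb R^n$ be nonempty, and suppose that each coordinate takes at most $m$ values on $K$. Let $k\ge1$ and $n_k=1+m+\dots+m^{k-1}$, and assume $n\ge n_k$. Then there are a point $z\in K$, an integer $p$ with $n-n_k\le p<n$, and a set $Y\subseteq(p,n]$ with $|Y|=k$ and $n\in Y$, such that every $z'\in K$ satisfies*

$$z'\ge z\ \text{ on }(p,n]\setminus Y\quad\Longrightarrow\quad z'\le z\ \text{ on }(p,n]. \tag{3}$$

**Proof** We use induction on $k$. For $k=1$, take $p=n-1$, $Y=\{n\}$ and a point $z$ that maximizes $z_n$.

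For $k>1$, start with $K_0=K$ and $p_0=n-1$. For $i=1,\dots,m$, apply the case $k-1$ to the projection of $K_{i-1}$ onto its first $p_{i-1}$ coordinates. This yields a point $z^i\in K_{i-1}$, an integer $p_i\ge p_{i-1}-n_{k-1}$ and a set $Y_i\subseteq(p_i,p_{i-1}]$. There are enough coordinates for all $m$ steps because $n_k=1+mn_{k-1}$. Define

$$K_i=\{y\in K_{i-1}:\ y=z^i\text{ on }(p_i,p_{i-1}]\}.$$

The set $K_i$ is nonempty, and its members agree on $(p_i,n-1]$. Moreover:

(∗) Every $z'\in K$ that is at least these common values on $(p_i,n-1]$ belongs to $K_i$.

This is trivial for $i=0$. For $i\ge1$, property (∗) for $i-1$ gives $z'\in K_{i-1}$. Then (3) for $z^i$ gives $z'\le z^i$ on $(p_i,p_{i-1}]$, so equality holds there.

Now let $\mu_i=\max\{y_n:y\in K_i\}$. The sequence $\mu_0\ge\dots\ge\mu_m$ takes at most $m$ values, so $\mu_i=\mu_{i-1}$ for some $i$. Choose $z\in K_i$ with $z_n=\mu_i$, and set $p=p_i$ and $Y=Y_i\cup\{n\}$.

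Suppose that $z'\in K$ and $z'\ge z$ on $(p,n]\setminus Y$. By (∗) we have $z'\in K_{i-1}$. Consequently $z'=z$ on $(p_{i-1},n-1]$ and $z'_n\le\mu_{i-1}=z_n$. Finally, (3) for $z^i$ gives $z'\le z^i=z$ on $(p_i,p_{i-1}]$. ∎

**Theorem 1** *For every integer $s\ge0$, the optimal lag of deterministic rules on lines, over an unlimited horizon, satisfies*

$$\frac{N^{1/(s+1)}-2}{2s+4}\ \le\ \Lambda_s(N)\ \le\ (s+1)\left\lceil(N+1)^{1/(s+1)}\right\rceil.$$

*The lower bound holds on the line with capacities $c_k=k$, using only the rates $0$, $\frac{s+1}{s+2}$ and $1$.*

**Proof** The upper bound is Proposition 3. For the lower bound, take a rule with finite lag $D$ on this line. Every vector with the three stated rates is feasible. We describe the state of the network by

$$z=\big(-e_1,\dots,-e_N,\ e([1,N])\big)\in\mathbb R^{N+1},$$

which lists the excess service of each sensor followed by the total deficit. Let $K$ be the set of states that occur after some finite sequence of such rate vectors. All coordinates are multiples of $1/(s+2)$ in $[-D,D]$, so each takes at most $m=2\lfloor(s+2)D\rfloor+1$ values.

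Suppose that $N+1\ge n_{s+2}$, and let $z$, $p$ and $Y$ be given by Lemma 1 with $k=s+2$. The set $Y$ consists of the last coordinate and $s+1$ sensors. Present a sequence that leads to $z$, followed by the rates

$$r_j=\begin{cases}1,& j\le p,\\[2pt] \frac{s+1}{s+2},& j\in Y,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

Let $x$ be the answer of the rule and $z'\in K$ the new state. The excess of a sensor with rate zero cannot decrease, so the hypothesis of (3) holds. Hence $z'\le z$ on $(p,N+1]$.

For a sensor $j>p$, this means $x_j\le r_j<1$, so $x_j=0$. All grants therefore go to $[1,p]$, and (1) gives $x([1,N])\le p+s$ (trivially so if $p=0$). For the last coordinate, however, it means

$$x([1,N])\ \ge\ r([1,N])\ =\ p+\frac{(s+1)^2}{s+2}\ =\ p+s+\frac1{s+2}.$$

This contradiction shows that $N+1<n_{s+2}\le(m+1)^{s+1}$. Since $m+1\le(2s+4)D+2$, the bound follows. ∎

Note that these rates are optimal solutions of the NUM problem in [1], with idle sensors left out. No sensor asks for more than one slot and all requests fit within the capacities, so any increasing utilities grant them in full.

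## 3. Application to General Cluster Trees

In a general tree, a grant that moves sideways enters another branch and may overload it. We first control this effect directly, at the cost of a constant factor in the exponent. We then remove that factor by offering each unit several candidate grants.

### 3.1. Ordering and Windows

Every non-singleton member of $\mathcal L$ is partitioned by the maximal members strictly inside it. We order the sensors recursively, always listing a largest part first, as in a heavy-path decomposition [12]. Each member of $\mathcal L$ then becomes an interval. We use $2^L$ positions.

Let $w(J)$ be the smallest dyadic interval that contains the span $[a,b]$ of a unit $J$. In this section, a unit with $a=b$ is simply granted at $a$. Any other span crosses the midpoint of $w(J)$. By Proposition 1(ii), these other units have distinct intervals $w(J)$ within a BI.

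Fix integers $\ell,\ell'\ge1$, and let $|w(J)|=2^k$ with $k\ge1$. Let $\kappa$ be the largest multiple of $\lceil L/\ell\rceil$ that is smaller than $k$. The *left margin* of $J$ consists of the positions before $a$ in the dyadic interval of length $2^\kappa$ that contains $a$. The *right margin* is defined symmetrically from $b$ and $\ell'$. The *window* of $J$ is its span together with both margins, and it lies inside $w(J)$. Windows have two properties:

- **(W1)** For a given $w(J)$, there are at most $2^{L/\ell+L/\ell'}$ possible windows.
- **(W2)** In one BI, each position lies in at most $\ell-1$ left margins and at most $\ell'-1$ right margins.

For (W1), the left end has $2^{k-1-\kappa}\le2^{L/\ell}$ possibilities, and the right end is similar. For (W2), a nonempty left margin requires $\kappa>0$, which leaves at most $\ell-1$ values of $\kappa$. For each value, the dyadic interval of length $2^\kappa$ around the position must contain $a$ but not $b$. This happens for at most one unit. Right margins are symmetric.

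The rules below attach several rounders to each dyadic interval $w$ and feed them only units supported in $w$. Such a rounder has zero error on an interval $I$ if $w\subseteq I$ or $w\cap I=\emptyset$. At most $2L$ dyadic intervals fail both conditions. With at most $F$ rounders per dyadic interval, their combined error on $I$ is therefore at most

$$4L^2F. \tag{4}$$

**Proposition 4** *On every tree, $2\ell-1$ spare slots suffice for lag at most $4L^2\,2^{2L/\ell}$.*

**Proof** Take $\ell'=\ell$ and attach to $w$ one rounder for each possible window. Feed each unit to the rounder of its own window, so that its grant falls in that window. A window that meets $S\in\mathcal L$ either has a span that meets $S$, or has the right endpoint of $S$ in its left margin, or has the left endpoint of $S$ in its right margin. Proposition 1 and (W2) give $x(S)\le\lceil r(S)\rceil+1+2(\ell-1)$. The lag follows from (W1) and (4). ∎

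### 3.2. Sparse Units and Masks

Proposition 4 pays for both margins. To avoid paying for the right one, we make the units sparse and then cut unwanted subtrees out of their windows.

Let $q=4L$. In each BI, feed the units of $qr$ (with the dummy rate included in $r$) to one dedicated rounder, and let $\tilde r$ be its vector of outputs divided by $q$. Then $\tilde r$ has the same integer total as $r$. The accumulated difference between $r$ and $\tilde r$ on any interval is at most $2L/q=1/2$. Hence, in every BI,

$$\tilde r(I)\le r(I)+1\quad\text{for all intervals }I. \tag{5}$$

The entries of $\tilde r$ are multiples of $1/q$, so each of its units is supported on at most $q$ positions.

For $S\in\mathcal L$, let $\hat S$ be the largest member of $\mathcal L$ with the same left endpoint. We call these sets *blocks*. The *depth* of a block is the number of blocks that strictly contain it. A block other than $[1,N]$ is not listed first within its parent in $\mathcal L$, so it has at most half the size of that parent. Depths are therefore smaller than $L$. Distinct blocks of equal depth are disjoint.

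A *mask* is the union of all blocks of a given depth whose left endpoints lie in a given residue class modulo some $h\le qL+1$. There are at most $L(qL+1)^2=O(L^5)$ masks.

**Proposition 5** *If a block is disjoint from a set $Y$ of at most $q$ positions, then some mask contains the block and is disjoint from $Y$.*

**Proof** At most $q$ other blocks of the same depth meet $Y$. Multiply the distances from their left endpoints to that of the given block. The product is a positive integer smaller than $2^{qL}$. Since $\operatorname{lcm}(1,\dots,n)\ge2^{n-1}$ for all $n\ge1$ [13], some $h\le qL+1$ does not divide the product. Then $h$ divides none of the distances, and the mask with modulus $h$ through the given block avoids $Y$. ∎

### 3.3. Choice among Candidate Grants

Call a set *admissible for $w$* if it is a possible window of $w$ with at most $\ell'-1$ masks removed. We attach to $w$ one rounder for each admissible set $v$. This rounder is only fed units supported in $v$, so its outputs lie in $v$. In each BI the rule proceeds as follows:

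1. Compute $\tilde r$ and cut it into units.
2. Form a list of candidates for each unit $J$. If $a=b$, the list is $\{a\}$. Otherwise it contains, for every set that is admissible for $w(J)$ and contains the support of $J$, the position that the corresponding rounder would output if fed $J$.
3. Choose one candidate from each list so that $x(S)\le\bar c(S):=\lceil r(S)\rceil+\ell+2$ for all $S\in\mathcal L$.
4. Feed each unit with $a<b$ to one rounder that proposed its chosen candidate. Leave the other rounders unchanged.

Different units consult different rounders, so their proposals do not interfere.

**Lemma 2** *The choice in Step 3 is always possible.*

**Proof** We build a flow network. A source is joined to each unit with capacity 1, and each unit is joined to its candidates with infinite capacity. A position $j\le N$ is identified with $\{j\}\in\mathcal L$. Each $S\in\mathcal L$ is joined to its parent in $\mathcal L$ with capacity $\bar c(S)$, where the parent of $[1,N]$ is the terminal. Positions beyond $N$ are joined to the terminal with infinite capacity.

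By the integral max-flow min-cut theorem, it suffices to prove the following. For every family $\mathcal S\subseteq\mathcal L$ of disjoint sets, at most $\sum_{S\in\mathcal S}\bar c(S)$ units have their whole list inside $\bigcup\mathcal S$. Let us count three types of units.

- The span meets a member of $\mathcal S$. By Proposition 1 and (5), there are at most $\sum_{S\in\mathcal S}(\lceil r(S)\rceil+2)$ such units.
- The left margin contains the right endpoint of a member of $\mathcal S$. By (W2), there are at most $(\ell-1)|\mathcal S|$ such units.
- The right margin contains the left endpoints of at least $\ell'$ members of $\mathcal S$. By (W2), there are at most $(\ell'-1)|\mathcal S|/\ell'\le|\mathcal S|$ such units.

These bounds add up to $\sum_{S\in\mathcal S}\bar c(S)$. It remains to show that any other unit $J$ has a candidate outside $\bigcup\mathcal S$. This is clear if $a=b$.

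If $a<b$, at most $\ell'-1$ members of $\mathcal S$ meet the window of $J$, and all of them start after $b$. For each such $S$, the block $\hat S$ also starts after $b$. By Proposition 5, some mask contains $S$ and avoids the support of $J$. Removing these masks from the window leaves an admissible set that contains the support of $J$ and is disjoint from $\bigcup\mathcal S$. Its rounder proposes the required candidate. ∎

**Theorem 2** *Over an unlimited horizon, and with absolute implied constants,*

$$D_s(N)\le N^{1/(s-2)}\,2^{O(\sqrt{\log N\log\log N})}\quad(s\ge3),\qquad D_s(N)=O\big(N^{4/s}\log^2N\big)\quad(s\ge1).$$

**Proof** For the first bound, run the rule above with $\ell=s-2$ and $\ell'=\lceil\sqrt{L/\log L}\,\rceil$. By Lemma 2 it uses at most $s$ spare slots. The number of admissible sets per dyadic interval is

$$F\le2^{L/\ell+L/\ell'}\big(1+L(qL+1)^2\big)^{\ell'}\le N^{1/\ell}\,2^{O(\sqrt{L\log L})}.$$

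By (4), the lag is at most $\frac12+4L^2F$, where $\frac12$ accounts for the passage from $r$ to $\tilde r$. The second bound is Proposition 4 with $\ell=\lceil s/2\rceil$. ∎

**Corollary 1** *(i) For fixed $\gamma\in(0,1)$ and large $N$, the least $s$ with $D_s(N)\le N^\gamma$ lies between $1/\gamma-1$ and $1/\gamma+3$. (ii) For fixed $\beta>2$, the least $s$ with $D_s(N)\le\log^\beta N$ is $\Theta(\log N/\log\log N)$.*

**Proof** For (i), Theorem 1 excludes $s+1<1/\gamma$, and the first bound of Theorem 2 applies with $s=\lfloor1/\gamma\rfloor+3$. For (ii), Theorem 1 requires $N^{1/(s+1)}\le(2s+4)\log^\beta N+2$, which forces $s=\Omega(\log N/\log\log N)$. Conversely, the second bound of Theorem 2 suffices for large $N$ once $s\ge\frac{8}{\beta-2}\cdot\frac{\log N}{\log\log N}$. ∎

## 4. Finite-Horizon Results

Theorem 1 does not say how long it takes to force a large lag. Without spare slots this can be done quickly, by adapting the sum-of-squares argument of [3].

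**Proposition 6** *For every even $N\ge320$, there is a tree of depth two on which every deterministic rule with $s=0$ can be forced to have lag greater than $(N/320)^{1/3}$ within $N/2$ BIs.*

**Proof** See the Appendix.

One spare slot changes the picture. We spend it on a small drift away from over-served intervals. A drift also underlies the augmentation bound in [3], but here it has to fit within one slot in all clusters at once.

We keep the ordering of Section 3.1 and set $\eta=1/(2L)$ and $\lambda=\eta/2$. Let $e$ be the error at the start of a BI. For each unit $J$ of $r$, walk down the dyadic tree from $w(J)$, always entering a child with the larger value of $e$, and let $\tau(J)$ be the leaf reached. Writing $\delta_p$ for the indicator vector of position $p$, define

$$\bar r=(1-\eta)\,r+\eta\sum_J\delta_{\tau(J)}.$$

We round $\bar r$ by systematic sampling [14], that is, $x([1,p])=\lfloor\bar r([1,p])+\theta\rfloor$ for all $p$. Among the finitely many outcomes with $\theta\in[0,1)$, the rule picks one that minimizes the next value of

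$$\Phi=\sum_{u\text{ dyadic}}\exp(-\lambda\,e(u)).$$

**Theorem 3** *On every tree, this deterministic rule uses at most one spare slot, and for every $T\ge1$ its lag at time $T$ is $O(\log^2N\,\log(NT))$.*

**Proof** A unit contributes to $\bar r(I)-r(I)$ only if $w(J)$ meets the interval $I$ without lying inside it. There are at most $2L$ such units, and each contributes at most $\eta$. Hence $\bar r(I)\le r(I)+1$. For every $\theta$, the value $x(I)$ is the floor or the ceiling of $\bar r(I)$, so $x(I)\le\lceil r(I)\rceil+1$. The total of $e$ remains zero.

Fix $T$ and define

$$H=4+\frac2\lambda\ln\!\big(2^{L+1}(T+1)\big),\qquad R=2^{L+1}\exp\!\big(\lambda(H/2+2)\big),$$

so that $(T+1)R=\exp(\lambda H)$. We prove by induction that $\Phi\le(t+1)R$ at every time $t\le T$. This holds at $t=0$. Whenever it holds, $e(u)\ge-H$ for all dyadic $u$.

For the inductive step, take $\theta$ uniformly at random, so that $x(u)$ has mean $\bar r(u)$. If $e(u)\ge-H/2$, then the new value of $e(u)$ is at least $-H/2-2$. All such intervals together contribute at most $R$ to the new potential.

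If $e(u)<-H/2$, no walk enters $u$ from its parent, because the chosen child has at least half the value of the parent. Thus $\tau(J)\in u$ exactly when $J$ is supported in $u$. Let $k$ be the number of such units and let $\alpha=r(u)-k$. By Proposition 1(ii) we have $0\le\alpha\le2$. Moreover, $\bar r(u)=k+(1-\eta)\alpha$.

The variable $\xi=x(u)-k$ therefore lies between 0 and 2 and has mean $(1-\eta)\alpha$. By convexity and the inequality $(1-\eta)(\exp(\eta)-1)\le\eta$,

$$\mathbb E\exp(\lambda\xi)\le1+(1-\eta)\,\alpha\,\frac{\exp(\eta)-1}{2}\le1+\lambda\alpha\le\exp(\lambda\alpha).$$

The term of $u$ in $\Phi$ is multiplied by $\exp(\lambda(\xi-\alpha))$, so it does not increase in expectation.

Some $\theta$ therefore increases $\Phi$ by at most $R$, which completes the induction. By (2), the lag at time $T$ is at most $2LH=O(\log^2N\,\log(NT))$. ∎

For fixed $s\ge1$, forcing the lag of Theorem 1 against this rule thus takes $\exp\big(\Omega(N^{1/(s+1)}/\log^2N)\big)$ BIs.

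## 5. Conclusions

We have studied how much reserve a cluster tree needs in order to turn changing fair rates into whole slots. For deterministic online rules, the main findings are:

- On lines, a fixed number $s$ of spare slots gives an optimal worst-case lag of $\Theta(N^{1/(s+1)})$ over an unlimited horizon.
- General trees cost at most three more spare slots, up to a factor $N^{o(1)}$ in the lag.
- Polylogarithmic lag on all trees requires exactly one spare slot over polynomial horizons, and $\Theta(\log N/\log\log N)$ over an unlimited one.

The exact exponent for general trees remains open. The bounds are asymptotic, and the line in Theorem 1 has capacities that grow with $N$, beyond those of a single IEEE 802.15.4 superframe. We have not treated unequal slot sizes, relays that store packets between BIs, or the signalling cost of the proposed rules.

## Appendix

### Proof of Proposition 6

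Let $M=N/2$. The sink has $M$ children and capacity $M$. Each of these children heads a cluster of capacity 1 with a single leaf, and the heads always have rate zero. Put $D=(M/160)^{1/3}\ge1$, and suppose that the lag stays at most $D$ for $T$ BIs against the following input.

The errors of the leaves remain multiples of $1/2$, so they take at most $4D+1\le5D$ values. In each BI, let $\mu$ be a value shared by at least $M/(5D)$ leaves. Give leaf $j$ the rate $1$, $1/2$ or $0$ according to whether $e_j>\mu$, $e_j=\mu$ or $e_j<\mu$.

Since $x_j\in\{0,1\}$, no leaf error moves towards $\mu$, and those equal to $\mu$ move away by $1/2$. The sum of $(e_j-\mu)^2$ over the leaves thus increases by at least $M/(20D)=8D^2$.

Let $\Psi$ and $E$ be the sums of $e_j^2$ and $e_j$ over the leaves, and let $W$ be the number of grants made so far to the heads. Then $W$ is nondecreasing, $W\le MD$ and $|E-W|\le D$. The changes in one BI therefore satisfy $|\Delta E|\le2D+\Delta W$ and

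$$\Delta\Psi\ \ge\ 8D^2+2\mu\,\Delta E\ \ge\ 4D^2-2D\,\Delta W.$$

Summing over the $T$ intervals gives $MD^2\ge\Psi\ge4D^2T-2MD^2$, so $T\le3M/4$. Hence the lag exceeds $D$ by time $M$. ∎
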